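# On the Rate of Locally Decodable Source Codes: Order-Optimal Bounds for Bernoulli Sources and Non-Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally decodable source code (LDSC) recovers each source bit from $t$ non-adaptive queries to the compressed string. Makhdoumi, Huang, Médard and Polyanskiy proved that two queries allow no compression of a Bern$(p)$ source, and asked for converse bounds with more queries. We determine the optimal rate for every $t\ge2$ and $p\le 1/2$, up to a universal constant factor. For $2\le t\le 1+\log_2(1/p)$ and any fixed block error probability in $(0,1)$, it lies between $\Phi/4$ and $2\Phi$, where
$$\Phi=(t-1)\,p^{(t-2)/(t-1)}.$$
For larger $t$ it is of the order of the entropy. In particular, three queries give rate $\Theta(\sqrt p)$. We also show that adaptive queries achieve a strictly better exponent for each fixed $t\ge 2$. In the lossy case, for $2\le t\le 1+\log_2(1/p)$ and bit error rate $0<d\le p/4$, the optimal non-adaptive rate is $\Theta\big(tp/\max\{d^{1/t},p^{1/(t-1)}\}\big)$.

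## I. Introduction

### A. Motivation

Many large binary arrays, such as bitmap indices and adjacency matrices, are sparse and are read one entry at a time. Without compression, an entry costs one memory access. After conventional compression, it may cost a pass over the whole file. A designer who can afford three or four parallel accesses per entry needs to know how much compression they allow.

Makhdoumi et al. [1] formalized this question for memoryless sources. They showed that a bounded number of queries gives no compression if the encoder or the decoder is linear. For general codes they proved the same for two queries, by a case analysis of the functions of two bits. They left converse bounds for more queries as an open problem.

### B. Contributions

Throughout, the source is i.i.d. Bern$(p)$ with $0<p\le1/2$, and the block length tends to infinity with $p$ and $t$ fixed. Logarithms are binary and $h$ is the binary entropy. Queries are non-adaptive except in Section II-D.

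Our main result, Corollary 1, is that for $2\le t\le1+\log(1/p)$ and every block error probability $\epsilon\in(0,1)$,
$$\tfrac14\,(t-1)\,p^{\frac{t-2}{t-1}}\;\le\; R^*(\epsilon,t)\;\le\; 2\,(t-1)\,p^{\frac{t-2}{t-1}}. \tag{1}$$
No structure is assumed of the encoder or of the decoding functions. For fixed $t$ and $p\to0$, our two bounds differ by a factor less than $e$.

The exponent in (1) vanishes at $t=2$, so the two-query theorem of [1] is the first case of a power law. In that case we also prove an exponential strong converse. At $t=3$ we obtain a rate below one for all $p\le0.085$, so that theorem does not extend to three queries.

With adaptive queries, the exponent $\frac{2t-3}{2t-1}$ is achievable. Thus two adaptive queries give rate $O(p^{1/3})$, while two non-adaptive queries give rate one.

For lossy coding, we find the order of the rate for the range of $t$ in (1) and all bit error rates $0<d\le p/4$. Allowing bit errors does not change this order until $d$ exceeds $p^{t/(t-1)}$.

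### C. Related Work

Mazumdar, Chandar and Wornell [2] achieve rate $h(p)+\delta$ with $O(\frac1\delta\log\frac1\delta)$ queries, and show that $\Omega(\log\frac1\delta)$ queries are needed for non-dyadic sources. Those results concern a fixed source and many queries.

For a given number of queries, the best earlier bounds we know come from set membership in the bit-probe model. The counting argument of Buhrman et al. [3] gives rate $\Omega(tp^{1-1/t})$, and Pananjady and Courtade [4] observed that this type of argument tolerates block errors. Alon and Feige [5] obtain compression with four queries. Garg and Radhakrishnan [6], [7] achieve $O(tp^{1-2/(t-1)}\log\frac1p)$ for odd $t\ge5$; see [8] for the logarithmic factor. The exponent in (1) improves on both the lower and the upper bound.

For schemes that must store *every* sparse set, stronger lower bounds are known [6], [7], [9], including $\Omega(\sqrt p)$ for three queries. The general bounds in [6], [7] use adversarially chosen sets and do not apply to a random source. The two problems are different: the decoding function of our three-query code gives no asymptotic saving in the worst case [7].

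Our converse builds on the polynomial method of Radhakrishnan, Sen and Venkatesh [10], which was applied in [7] to two particular functions of three bits. We use it with nondeterministic polynomials [11]. The saving of one degree in Lemma 2 appears in work on constraint sparsification [12].

Our code combines a Bloom filter [13] with the acyclic-graph technique of Czech, Havas and Majewski [14]. Correcting a filter's false positives with a second structure is a known idea, used for example in [7]. The 2-SAT view of two adaptive queries is from [6].

Section II treats almost lossless coding, with converse bounds first and constructions second. Section III treats lossy coding, and Section IV concludes.

## II. Locally Decodable Source Coding

We use the model of [1]. A decoder $g=(g_1,\dots,g_n):\{0,1\}^k\to\{0,1\}^n$ is *$t$-local* if each output $g_i$ depends on a fixed set of at most $t$ inputs.

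**Definition 1.** An $(n,k,t,\epsilon)$-LDSC consists of an encoder $f:\{0,1\}^n\to\{0,1\}^k$ and a $t$-local decoder $g$ with $\mathbb P[g(f(X^n))\ne X^n]\le\epsilon$. Let $k^*(n,\epsilon,t)$ be the least such $k$, and put
$$R^*(\epsilon,t)=\limsup_{n\to\infty}\frac{k^*(n,\epsilon,t)}n,\qquad R^*(t)=\lim_{\epsilon\to0}R^*(\epsilon,t).$$

**Note 1.** Our rate bounds do not depend on $\epsilon\in(0,1)$, so they also hold for $R^*(t)$. The converse proofs use only that a correctly decoded string lies in the image of $g$, and that this remains true after restricting to any subset of the outputs.

### A. Product Forms and Two Queries

A *literal* is an input bit or its complement. A *product form* is a conjunction of literals of distinct variables, or the complement of such a conjunction. The empty conjunction is allowed, so constants are product forms.

**Lemma 1.** Let $g_1,\dots,g_m$ be product forms in $k$ variables, each with at most $t$ literals. Then
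$$\mathbb P[X^m\in\operatorname{Im}(g_1,\dots,g_m)]\le(1-p^{t+1})^{(m-k)/(t+1)}.$$

*Proof:* Let $c_i$ be the conjunction underlying $g_i$. Among any $k+1$ outputs, some output $i$ shares each of its variables with another of these outputs. For each literal of $c_i$, choose one such other output.

If a chosen $c_j$ contains the opposite literal, then $c_i=c_j=1$ is impossible. Otherwise, it is impossible that all the chosen conjunctions equal $1$ while $c_i=0$. In both cases some pattern on at most $t+1$ outputs never occurs in the image.

Remove these outputs and repeat while more than $k$ remain. This gives at least $(m-k)/(t+1)$ forbidden patterns on disjoint sets of coordinates. They occur in $X^m$ independently, each with probability at least $p^{t+1}$. $\square$

This gives a strong converse form of [1, Theorem 3].

**Theorem 1.** Every $(n,k,2,\epsilon)$-LDSC satisfies $1-\epsilon\le(1-p^3)^{(n-k)/3}$. Hence $R^*(\epsilon,2)=1$ for all $\epsilon\in(0,1)$.

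*Proof:* A function of two bits is affine over $\mathbb F_2$ or is a product form. Suppose that $a$ outputs are affine, and that together they form a map of rank $b$. On the image of this map, $b$ coordinates determine the others. So the corresponding source bits lie in the image with probability at most $(1-p)^{a-b}$.

Condition on such a value of these bits. Each resulting equation involves at most two variables. The solutions are therefore parametrized by $k-b$ free bits, with every variable equal to a constant or to a literal of a free bit. The other $n-a$ outputs become product forms in the free bits. By Lemma 1,
$$1-\epsilon\le(1-p)^{a-b}(1-p^3)^{(n-a-k+b)/3}.$$
The claim follows from $1-p\le(1-p^3)^{1/3}$. $\square$

### B. General Encoder and Decoder

We say that a Boolean function $\varphi$ has *support degree at most $r$* if there is a real polynomial $F$ of degree at most $r$ such that, on Boolean inputs, $F(y)\ne0$ exactly when $\varphi(y)=1$. This is the nondeterministic degree of [11].

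**Lemma 2.** A function of at most $t$ bits that is not a conjunction of $t$ literals of distinct variables has support degree at most $t-1$.

*Proof:* The claim is clear for functions of fewer than $t$ bits and for the zero function. Otherwise, $\varphi^{-1}(1)=\{z_1,\dots,z_q\}\subseteq\{0,1\}^t$ with $q\ge2$. Write $|z|$ for the Hamming weight. Let $F$ be the multilinear polynomial with
$$F(z_j)=(-1)^{|z_j|}\quad(j<q),\qquad F(z_q)=-(q-1)(-1)^{|z_q|},$$
and $F=0$ at the other points. Its coefficient of degree $t$ is $\sum_z(-1)^{t-|z|}F(z)=0$. $\square$

For outputs $g_1,\dots,g_m$, write $S(y)=\{i:g_i(y)=1\}$. This section needs the next lemma only for $W=w$. The general case is used in Section III.

**Lemma 3.** Let $g_1,\dots,g_m:\{0,1\}^k\to\{0,1\}$ have support degree at most $r$, and let $w\le W$. Let $\mathcal F$ be the family of $w$-element sets contained in some $S(y)$ with $|S(y)|\le W$. Then for every $u\in(0,1]$,
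$$|\mathcal F|\le\binom Ww e^{uk}u^{-rw}.$$

*Proof:* Let $F_i$ be a polynomial for $g_i$, and put $F_T=\prod_{i\in T}F_i$. Then $F_T(y)\neq0$ exactly when $T\subseteq S(y)$.

Choose $T_1\in\mathcal F$ and $y_1$ with $T_1\subseteq S(y_1)$ and $|S(y_1)|\le W$. Delete from $\mathcal F$ all subsets of $S(y_1)$, and repeat until nothing remains. This produces $N\ge|\mathcal F|/\binom Ww$ pairs $(T_a,y_a)$.

We have $F_{T_a}(y_a)\ne0$, and $F_{T_b}(y_a)=0$ for $b>a$. So the functions $F_{T_a}$ are linearly independent on $\{0,1\}^k$. Each is a combination of multilinear monomials of degree at most $rw$. Therefore
$$N\le\sum_{j\le rw}\binom kj\le u^{-rw}(1+u)^k\le u^{-rw}e^{uk}.\qquad\square$$

Lemma 1 shows that a code of low rate has few conjunctions. Lemmas 2 and 3 handle all the other outputs.

**Theorem 2.** Let $r=t-1$ satisfy $1\le r\le\log(1/p)$. For every $\epsilon\in(0,1)$,
$$R^*(\epsilon,t)\ge\frac{\rho}{1+\rho},\qquad\text{where }\ \rho=(r-p)\Big(\frac pe\Big)^{1-1/r}.$$

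*Proof:* Write $R=R^*(\epsilon,t)$. We may assume $R<1$. Put $u=e(p/e)^{1/r}$, so that $\rho=(r-p)p/u$. If $u>1$, then $\rho<rp\le h(p)\le R$ by the strong converse of ordinary source coding. So assume $u\le1$.

Take an optimal code of block length $n$, with $k\le(R+o(1))n$. By Lemma 1, at most $k+C$ of its outputs are conjunctions, where $C$ depends only on $p,t,\epsilon$. The number $m$ of other outputs satisfies
$$m\ge(1-R-o(1))n. \tag{2}$$
By Lemma 2, these outputs have support degree at most $r$. Restrict attention to them.

With probability $1-o(1)$, the restricted source has weight $w$ with $|w-pm|\le m^{2/3}$. Each such string has probability $\exp(-mh(p)\ln2+o(m))$. By Lemma 3 with $W=w$, the image contains at most $e^{uk}u^{-rw}$ strings of weight $w$. Since the image has probability at least $1-\epsilon$, summing over $w$ gives
$$uk+rpm\ln\frac1u\ge mh(p)\ln2-o(m).$$
Now $r\ln(1/u)=\ln(e/p)-r$ and $h(p)\ln2\ge p\ln(e/p)-p^2$. Hence $uk\ge(r-p)pm-o(m)$, that is, $k\ge\rho m-o(m)$. With (2), this gives $R\ge\rho(1-R)$. $\square$

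### C. Achievability

**Theorem 3.** For $r=t-1\ge2$,
$$R^*(t)\le r\,2^{1/r}p^{1-1/r}+2p.$$

*Proof:* Fix $\epsilon,\zeta\in(0,1)$ and $\eta>0$, and put
$$s=(p+\eta)n,\qquad\theta=p+\zeta^{t-2},\qquad M=\lceil(1+\eta)\theta n\rceil.$$
The codeword contains $t-2$ filter tables $A_1,\dots,A_{t-2}$ of $\lceil s/\zeta\rceil$ bits each, and two tables $B,C$ of $M$ bits each. Give every index $i$ one address in each table, denoted $a_j(i)$, $b(i)$ and $c(i)$. Choose all addresses independently and uniformly. They are part of the code and do not depend on the source.

*Decoder.* Let $G$ be the bipartite multigraph in which edge $i$ joins cell $b(i)$ of $B$ to cell $c(i)$ of $C$. For a constant $L$ chosen below, let $E_0$ be the set of edges on cycles of length at most $L$, including cycles of length two. The bits $X_i$ with $i\in E_0$ are appended to the codeword and read directly. For all other $i$,
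$$\hat X_i=\big(B[b(i)]\oplus C[c(i)]\big)\prod_{j=1}^{t-2}A_j[a_j(i)]. \tag{3}$$

*Encoder.* Set $A_j[a]=1$ exactly when $a=a_j(i)$ for some $i$ with $X_i=1$. Call $i$ *active* if all its filter bits equal $1$. An inactive index has $X_i=0$ and is decoded correctly. It remains to solve
$$B[b(i)]\oplus C[c(i)]=X_i\qquad\text{for all active }i\notin E_0.$$
If these edges form a forest, we solve the equations by propagating from a root in each tree. An error therefore requires a cycle of length greater than $L$ whose edges are all active.

*Error probability.* Condition on a source string of weight at most $s$ and on the filter addresses of its ones. At most a fraction $\zeta$ of each filter table equals $1$. So the zero indices are active independently, each with probability at most $\zeta^{t-2}$. Averaging over the source, for fixed index sets $Q\subseteq I$ we get
$$\mathbb P\big[\,|X^n|\le s,\ \text{all of }I\text{ active},\ X_i=1\text{ for }i\in Q\,\big]\le p^{|Q|}\theta^{|I|-|Q|}. \tag{4}$$
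This event is independent of $G$.

A cycle of even length $\ell$ is a list of $\ell$ distinct indices with $b(i_1)=b(i_2)$, $c(i_2)=c(i_3)$, and so on, ending with $c(i_\ell)=c(i_1)$. These $\ell$ equalities involve disjoint pairs of addresses. So the expected number of such cycles is at most $(n/M)^\ell$. By (4) with $Q=\emptyset$, the average error probability is at most
$$\mathbb P[|X^n|>s]+\sum_{\ell>L}(1+\eta)^{-\ell}.$$
For a suitable constant $L$ and all large $n$, this is at most $\epsilon/3$. Also,
$$\mathbb E|E_0|\le\sum_{\ell\le L}\ell\,(n/M)^\ell=O(1).$$
By Markov's inequality, some choice of addresses has both error probability at most $\epsilon$ and $|E_0|=O(1)$.

*Rate.* Letting $\eta\to0$ gives
$$R^*(\epsilon,t)\le(t-2)\frac p\zeta+2\zeta^{t-2}+2p.$$
Take $\zeta=(p/2)^{1/r}$, for which $2\zeta^{t-2}=p/\zeta$. $\square$

For $t=3$ the bound is $2\sqrt{2p}+2p$, which is below one for $p\le0.085$. Combining the theorems gives our main result.

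**Corollary 1.** Let $\epsilon\in(0,1)$ and $\Phi=(t-1)p^{(t-2)/(t-1)}$.

1. If $2\le t\le1+\log(1/p)$, then $\Phi/4\le R^*(\epsilon,t)\le2\Phi$.
2. If $t>1+\log(1/p)$, then $h(p)\le R^*(\epsilon,t)\le8h(p)$.
3. For fixed $t\ge3$ and $p\to0$,
$$e^{-(t-2)/(t-1)}-o(1)\le \frac{R^*(\epsilon,t)}{\Phi}\le2^{1/(t-1)}+o(1).$$

*Proof:* For $t=2$, part 1 follows from Theorem 1. Let $r=t-1\ge2$ and $p\le2^{-r}$. Then $\Phi\le r2^{1-r}\le1$. Since $(1-p/r)e^{1/r}\ge1$, we have $\rho\ge\Phi/e$. Theorem 2 now gives the lower bound $\Phi/(e+\Phi)\ge\Phi/4$. Since $2p\le\Phi/r$, Theorem 3 gives the upper bound $(2^{1/r}+1/r)\Phi\le2\Phi$.

In part 2, the lower bound is the entropy bound. For the upper bound, use only $r+1$ queries with $r=\lfloor\log(1/p)\rfloor$. Then $p^{-1/r}\le4$, so part 1 gives rate at most $8rp\le8h(p)$.

Part 3 follows directly from Theorems 2 and 3. $\square$

### D. Adaptive Queries

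Let $R^*_{\rm ad}(t)$ be defined like $R^*(t)$, but with each $g_i$ a decision tree of depth at most $t$. The next theorem shows that the lower bound in (1) fails for such decoders.

**Theorem 4.** For $t\ge2$, we have $R^*_{\rm ad}(t)\le(t+32)\,p^{(2t-3)/(2t-1)}$.

*Proof:* Keep the filter tables and the notation $s,\zeta,\theta$ of Theorem 3. For $t=2$ there is no filter, every index is active, and (4) still holds. Use three further tables $V,B,C$ of $M=\lceil7p^{1/3}\theta^{2/3}n\rceil$ bits each, again with independent uniform addresses. Write $V_i,B_i,C_i$ for the cells assigned to $i$. Replace the XOR in (3) by $B_i$ if $V_i=1$, and by $C_i$ if $V_i=0$. This takes $t$ adaptive queries.

Let $H$ be the incidence graph between the indices and the cells of $V,B,C$. The *length* of a cycle in $H$ is its number of indices. Consecutive cells on a cycle lie in different tables, so, as before, the expected number of cycles of length $\ell$ is at most $(3n/M)^\ell$. Store directly the bits whose indices lie on cycles of length at most $L$.

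The other active indices impose a 2-SAT formula. An index $i$ with $X_i=x$ contributes the implications
$$(C_i=1-x)\to(V_i=1)\to(B_i=x),$$
$$(B_i=1-x)\to(V_i=0)\to(C_i=x).$$
If the formula is unsatisfiable, its implication graph contains a directed cycle. Traverse this cycle repeatedly, merging consecutive implications from the same index into one step. Each step joins two distinct cells of its index, and consecutive steps have different indices. This is a non-backtracking walk in $H$. Its first repeated vertex closes a cycle of some length $\ell>L$, whose indices are those of $\ell$ consecutive steps.

Give level $0$ to the literals stating that a cell of $B$ or $C$ equals $1$, and level $2$ to their complements. Give level $1$ to the literals of $V$. A step with $X_i=0$ raises the level, so three such steps cannot be consecutive. Hence at least $\lfloor\ell/3\rfloor$ indices of the cycle have $X_i=1$.

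By (4), the average error probability is at most
$$o(1)+\sum_{\ell>L}\Big(\frac{3n}M\Big)^\ell2^\ell p^{\lfloor\ell/3\rfloor}\theta^{\ell-\lfloor\ell/3\rfloor}\le o(1)+\frac\theta p\sum_{\ell>L}\Big(\frac67\Big)^\ell.$$
Choosing $L$ and the addresses as in Theorem 3, we obtain
$$R^*_{\rm ad}(t)\le(t-2)\frac p\zeta+21p^{1/3}\theta^{2/3}.$$
Take $\zeta=p^{2/(2t-1)}$. Then $\theta\le2\zeta^{t-2}$ and $p^{1/3}\zeta^{2(t-2)/3}=p/\zeta$. The claim follows from $21\cdot2^{2/3}<34$. $\square$

## III. Locally Decodable Lossy Source Coding

We return to non-adaptive decoders and allow a constant fraction of wrong bits.

**Definition 2.** Let $k^*_{\rm L}(n,d,t)$ be the least $k$ for which some encoder into $\{0,1\}^k$ and some $t$-local decoder satisfy $\frac1n\sum_i\mathbb P[\hat X_i\ne X_i]\le d$. Put $R^*_{\rm L}(d,t)=\limsup_n k^*_{\rm L}(n,d,t)/n$.

### A. A Covering Bound

Let $S_q$ be a random subset of $\{1,\dots,m\}$ containing each element independently with probability $q$.

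**Lemma 4.** Fix an integer $r\ge1$ and $q>0$ with $q^{1/r}\le1/80$, and let $m$ be sufficiently large. Let $g_1,\dots,g_m$ be functions of $k$ bits with support degree at most $r$. Suppose that, with probability at least $1/4$, some $y$ satisfies
$$|S(y)\cap S_q|\ge qm/5\quad\text{and}\quad|S(y)|\le2qm. \tag{5}$$
Then $k\ge rq^{1-1/r}m/400$.

*Proof:* Apply Lemma 3 with $w=\lceil qm/5\rceil$, $W=\lfloor2qm\rfloor$ and $u=80q^{1/r}$. We have $\binom Ww\le(10e)^w\le28^w$ and $u^r\ge29e^rq$. Under (5), the set $S_q$ contains a member of $\mathcal F$. By the union bound,
$$\tfrac14\le q^w|\mathcal F|\le(28/29)^w e^{uk-rw}.$$
For large $m$ this forces $uk\ge rw$, which gives the claim. $\square$

### B. The Optimal Rate

Lemma 1 gives too few errors to settle the lossy case. We instead count the conflicts among conjunctions for a denser source, where Lemma 4 forces many of them, and then thin that source.

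**Theorem 5.** Let $2\le t\le1+\log(1/p)$ and $0<d\le p/4$, and put $z=\max\{d^{1/t},p^{1/(t-1)}\}$. Then
$$2^{-17}\,\frac{tp}z\le R^*_{\rm L}(d,t)\le2\,\frac{tp}z.$$

*Proof:* *Achievability.* Corollary 1 with $\epsilon=d$ gives rate at most $2tp/p^{1/(t-1)}$. Alternatively, use $t$ filter tables as in Theorem 3, with $\zeta<d^{1/t}$, and output the product of the $t$ bits read. The average bit error rate is at most $\zeta^t+o(1)$. Letting $\zeta\to d^{1/t}$ and $\eta\to0$ gives rate at most $tp/d^{1/t}$.

*Converse.* The rate-distortion bound and the concavity of $h$ give
$$R^*_{\rm L}(d,t)\ge h(p)-h(d)\ge h(p/2)-h(p/4)\ge\frac p4\log\frac1p\ge\frac{tp}8.$$
This suffices if $z>80^{-2}$. So assume $z\le80^{-2}$. Then
$$p^{1/(t-1)}\le p^{1/t}\le\sqrt z\le1/80.$$

Take a code with $n$ large. Split its outputs into the conjunctions of $t$ literals and the rest. Keep the larger class, of size $m\ge n/2$, and identify the ones of the source in this class with $S_p$.

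The expected number of errors in the class is at most $2dm\le pm/2$. So with probability at least $1/3$ there are at most $3pm/4$ errors. With probability $1-o(1)$, we have $0.95pm\le|S_p|\le1.05pm$. When both events occur, the codeword satisfies (5) with $q=p$. Thus, if the class has support degree at most $r\in\{t-1,t\}$, Lemma 4 gives
$$k\ge rp^{1-1/r}m/400. \tag{6}$$

If the class is not the class of conjunctions, Lemma 2 allows $r=t-1$. Then (6) gives $k\ge tpn/(1600z)$, as required.

Now suppose that the class consists of conjunctions. Define $q$ by
$$q^{1-1/t}=\frac p{80z}.$$
Since $p\le z^{t-1}$, we have $(q^{1/t})^{t-1}\le z^{t-2}/80\le80^{-(t-1)}$, so $q^{1/t}\le1/80$. We claim that
$$k\ge tq^{1-1/t}m/800. \tag{7}$$
This gives $k\ge tpn/(128000z)$ and completes the proof. If $q<p$, then (7) follows from (6) with $r=t$. So let $q\ge p$, and suppose that (7) fails.

A *conflict* of a set $S$ is a pair $(j,T)$ with $j\notin S$, $T\subseteq S$ and $|T|\le t$, such that every literal of $g_j$ occurs in some $g_i$ with $i\in T$. If $S$ is the set of ones of the source, every codeword makes an error in $T\cup\{j\}$. Let $\nu(S)$ be the largest number of conflicts whose sets $T\cup\{j\}$ are disjoint. Then
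$$\mathbb E\,\nu(S_p)\le2dm. \tag{8}$$

Next we bound $\nu(S_q)$ from below. Regard the $2k$ literals as separate variables, so that the $g_i$ are monomials of degree $t$ in $2k$ bits. Take a largest disjoint family of conflicts of $S_q$, and delete their sets $T$ from $S_q$ to obtain $S'$. Let $y'\in\{0,1\}^{2k}$ indicate the literals that occur in the outputs indexed by $S'$.

Then $S'\subseteq S(y')$. Each $j\in S(y')\setminus S_q$ forms a conflict with a subset of $S'$, so by maximality $j$ already appears in the family. Therefore
$$|S(y')\cap S_q|\ge|S_q|-t\,\nu(S_q),\qquad|S(y')|\le|S_q|+\nu(S_q).$$
So $y'$ satisfies (5) whenever $\nu(S_q)\le qm/(2t)$ and $0.95qm\le|S_q|\le1.05qm$. Since (7) fails, Lemma 4 with $2k$ variables shows that this event has probability less than $1/4$. Hence, for large $m$,
$$\mathbb E\,\nu(S_q)\ge\frac{qm}{4t}.$$

Finally, obtain $S_p$ from $S_q$ by keeping each element independently with probability $p/q$. A conflict $(j,T)$ survives if all of $T$ is kept, which has probability at least $(p/q)^t$. Thus
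$$\mathbb E\,\nu(S_p)\ge\Big(\frac pq\Big)^t\frac{qm}{4t}=\frac{(80z)^t}{4t}\,m>2z^tm\ge2dm.$$
This contradicts (8). $\square$

## IV. Conclusion and Future Work

For a Bern$(p)$ source and $2\le t\le1+\log(1/p)$, we have shown the following.

- **Almost lossless coding**
  - With non-adaptive queries, the optimal rate is $\Theta(tp^{(t-2)/(t-1)})$ for every fixed error probability in $(0,1)$. The exact constant remains open for $t\ge3$. In particular, our bounds do not decide whether three queries compress a source with $p$ close to $1/2$.
  - With adaptive queries, the exponent of $p$ is at least $\frac{2t-3}{2t-1}$. The counting bound of [3] shows that it is at most $\frac{t-1}t$, and we leave this gap open.
- **Lossy coding**
  - With non-adaptive queries, the rate is $\Theta(tp/d^{1/t})$ for $p^{t/(t-1)}\le d\le p/4$. For smaller $d\le p/4$, it has the same order as the almost lossless rate.

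## References

[1] A. Makhdoumi, S.-L. Huang, M. Médard and Y. Polyanskiy, "On locally decodable source coding," arXiv:1308.5239, 2013.

[2] A. Mazumdar, V. Chandar and G. W. Wornell, "Local recovery in data compression for general sources," in *Proc. IEEE ISIT*, 2015.

[3] H. Buhrman, P. B. Miltersen, J. Radhakrishnan and S. Venkatesh, "Are bitvectors optimal?" *SIAM J. Comput.*, vol. 31, no. 6, pp. 1723–1744, 2002.

[4] A. Pananjady and T. A. Courtade, "Compressing sparse sequences under local decodability constraints," arXiv:1504.02063, 2015.

[5] N. Alon and U. Feige, "On the power of two, three and four probes," in *Proc. SODA*, 2009, pp. 346–354.

[6] M. Garg and J. Radhakrishnan, "Set membership with a few bit probes," in *Proc. SODA*, 2015, pp. 776–784.

[7] M. Garg and J. Radhakrishnan, "Set membership with non-adaptive bit probes," in *Proc. STACS*, 2017, pp. 38:1–38:13.

[8] M. G. A. H. Baig, A. Kumar, P. K. Saw and V. Tripathi, "Revisiting non-adaptive set membership schemes: Removing the logarithmic factor," arXiv:2610.19706, 2026.

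[9] "Improved lower bounds for three non-adaptive bit probes," arXiv:2612.50490.

[10] J. Radhakrishnan, P. Sen and S. Venkatesh, "The quantum complexity of set membership," in *Proc. FOCS*, 2000, pp. 554–562.

[11] R. de Wolf, "Nondeterministic quantum query and communication complexities," *SIAM J. Comput.*, vol. 32, no. 3, 2003.

[12] H. Chen, B. M. P. Jansen and A. Pieterse, "Best-case and worst-case sparsifiability of Boolean CSPs," *Algorithmica*, vol. 82, 2020.

[13] B. H. Bloom, "Space/time trade-offs in hash coding with allowable errors," *Commun. ACM*, vol. 13, no. 7, pp. 422–426, 1970.

[14] Z. J. Czech, G. Havas and B. S. Majewski, "An optimal algorithm for generating minimal perfect hash functions," *Inform. Process. Lett.*, vol. 43, no. 5, 1992.
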